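# The Price of Edit Robustness for Private Language Model Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally differentially private watermark lets an analyst measure language model usage across a corpus while revealing little about any one text. The existing construction is destroyed by a single edit, and making it robust was left open. We determine how much robustness privacy allows. For $n$ texts of $T$ tokens from a finite-context model, the largest fraction of insertions, deletions and substitutions that an $\varepsilon$-private watermark can survive is $\Theta(\log(n\varepsilon^2)/\log T)$, when $\varepsilon\le1$, $n\varepsilon^2\to\infty$ and $n=T^{o(1)}$. Longer texts are therefore harder to watermark privately and robustly. The impossibility comes from one editor that knows neither the key nor the scheme, preserves the model's distribution exactly, and shrinks the signal of every private watermark by a factor $T^{-\Omega(\delta)}$ with $\delta T$ edits. We match it with the Red-Green-Subsequence watermark, which uses at most two model samples per response and has a model-agnostic detector. For uniform text over $V$ tokens, the two bounds agree in their leading constant as $V$ grows, and the critical edit rate is $\ln(n\varepsilon^2)/(2\log_V T)$.

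## 1 Introduction

Most language model watermarks are built to identify individual texts (Kirchenbauer et al., 2023; Kuditipudi et al., 2024). Han and Hashimoto (2026) observed that many uses of provenance need only population statistics, and proposed watermarks that are locally differentially private (DP) even against the key holder. Their Red-Green-Sequence (RGS) watermark estimates the prevalence of watermarked text from about $1/\varepsilon^2$ high-entropy samples, as randomized response would.

People edit text before they publish it. RGS hashes the whole sequence, so changing one hashed token removes its signal. Han and Hashimoto list robustness as future work, and suggest locality-sensitive hashing or error-correcting codes. There is reason for optimism, since nonprivate watermarks can survive a constant fraction of edits in a single text (Golowich and Moitra, 2024).

We ask whether a private watermark can do the same, even with a whole corpus to draw on. It cannot, unless the corpus grows polynomially with the length of its texts. We construct an editor that makes at most $\delta T$ edits, after which every $\varepsilon$-private watermark needs $T^{\Omega(\delta)}/\varepsilon^2$ texts merely to distinguish an entirely watermarked corpus from an entirely unwatermarked one (Theorem 1). For a corpus of fixed size, editing an $O(1/\log T)$ fraction of the tokens erases every private watermark.

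We then show that this cost is the only obstacle to detection. The Red-Green-Subsequence watermark colors a text by its short gapped subsequences. For any model with min-entropy rate $h$, and against any editor that does not know the key, it is detectable from $T^{(2+o(1))\delta/h}$ texts for fixed $\varepsilon$ and small $\delta$ (Theorem 2). For uniform text over a large vocabulary, the lower bound has the same leading constant. A variant estimates prevalence, at the cost of a logarithmic factor in the exponent (Proposition 3).

The exponent has a simple explanation. An editor can cheaply shift the text, which erases positions. It can also cheaply randomize any $o(T)$ statistics of the text. A surviving watermark must therefore be spread over about $T$ position-free features, and each such feature involves about $\log_V T$ tokens. It escapes the edits with probability about $T^{-\delta/\ln V}$. A nonprivate watermark has enough signal to absorb this loss, while a private one starts with signal $\varepsilon$. Our main work is to prove this for arbitrary watermarks, which need not be built from features at all.

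## 2 Related Work

The privacy definition and the sampler we use are due to Han and Hashimoto (2026), whose analysis concerns unedited text. Ye (2026) gives prevalence bounds for edited text under the Gumbel-max and green-list watermarks, and Li et al. (2025) estimate the watermarked fraction of a single document. Neither imposes privacy.

Without privacy, edit robustness is well studied (Zhao et al., 2024; Kuditipudi et al., 2024; Christ and Gunn, 2024; Golowich and Moitra, 2024). General removal attacks either rewrite the text through a long quality-preserving random walk (Zhang et al., 2024) or change a large constant fraction of it (Francati et al., 2025). Our editor changes a vanishing fraction, and it succeeds because the watermark is private.

Our lower bound is related to the geometry of edit distance. Khot and Naor (2006) and Krauthgamer and Rabani (2009) combined random substitutions with cyclic shifts to prove non-embeddability into $\ell_1$. Andoni and Krauthgamer (2010) used rotations at many scales to prove communication lower bounds. We borrow these moves. They do not suffice here, because they leave token frequencies correlated with their original values, and a private watermark can live in those frequencies. We add a third move, built from Marton's (1986) transportation inequality, and combine the three by an induction on the trace of the heat kernel. The recent sharp bounds on worst-case $\ell_1$ distortion (OpenAI, 2026) concern specially constructed strings, whereas our editor must work on typical samples from a given model.

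Our watermark combines gapped subsequence features (Lodhi et al., 2002) with random hyperplane hashing (Charikar, 2002). Rejection sampling against a locality-sensitive hash appears in Hou et al. (2024), and scoring repeated features only once appears in Fernandez et al. (2023).

## 3 Problem Setup

### 3.1 Locally differentially private watermarks

The vocabulary has $V\ge2$ tokens. A model and a prompt determine a base distribution $p$ on texts of $T$ tokens. A watermark draws a key $k$ once, and thereafter samples from a distribution $q_k$ in place of $p$.

**Definition 1** (Han and Hashimoto, 2026). A watermark is *$\varepsilon$-locally DP* if $e^{-\varepsilon}p(y)\le q_k(y)\le e^{\varepsilon}p(y)$ for all keys $k$ and texts $y$.

### 3.2 Editors and corpora

Let $\mathrm{ED}(y,z)$ be the least number of insertions, deletions and substitutions that turn $y$ into $z$.

**Definition 2.** For $\delta\in(0,1]$, a *$\delta$-editor* is a randomized map $\mathcal E$ with $\mathrm{ED}(y,\mathcal E(y))\le\delta T$ always. It may depend on the model and the scheme, but not on the key. We write $\mathcal Eq$ for its output distribution on inputs drawn from $q$.

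A corpus consists of $n$ texts that are independent given the key. Text $i$ has a fixed status $W_i\in\{0,1\}$, and the prevalence is $\lambda=\frac1n\sum_iW_i$. If $W_i=1$, the text is generated by the watermark and then passed through a $\delta$-editor. If $W_i=0$, it is independent of the key and has at most $2T$ tokens. The analyst sees the corpus and the key.

### 3.3 Base models

Our lower bound holds separately for each *finite-context model*. In such a model, the next-token distribution is a fixed function of the last $c$ tokens and gives every token positive probability. The model is *memoryless* if $c=0$. We fix the model and a prompt of at least $c$ tokens, and let $T$ grow.

Our upper bounds need only entropy.

**Assumption 1** (Min-entropy rate). There are an integer $b\ge1$ and a real $h>0$ such that, given any prefix, every string of the next $b$ tokens has probability at most $e^{-hb}$.

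This allows deterministic stretches shorter than $b$. Every finite-context model satisfies the assumption, and the uniform model satisfies it with $b=1$ and $h=\ln V$.

## 4 Erasing Every Private Watermark

### 4.1 A universal editor

Write $\chi^2(q\,\|\,p)=\mathbb E_p(q/p-1)^2$.

**Theorem 1** (Universal erasure). *For every finite-context model there are $a>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $\delta\in(0,1]$, there is a $\delta$-editor $\mathcal E$ such that $\mathcal Ep=p$ and*
$$\chi^2(\mathcal Eq_k\,\|\,p)\le 9(e^\varepsilon-1)^2\,T^{-a\delta}$$
*for every $\varepsilon>0$, every $\varepsilon$-locally DP watermark and every key $k$. For a memoryless model and any $\kappa\in(0,1)$, one can take*
$$a=\frac{2-\kappa}{\ln V+C_\kappa},$$
*where $C_\kappa$ depends only on $\kappa$.*

The proof is in Appendix A.1. The editor is chosen before the watermark, so the designer gains nothing by knowing it. Since $\mathcal Ep=p$, it turns base model samples into base model samples.

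Insertions and deletions are essential. On uniform bits, an editor limited to $\delta T$ substitutions changes some position with probability at most $\delta$. A bias placed on that position keeps a constant fraction of its signal when $\delta\le1/4$.

### 4.2 A rapidly mixing chain of edits

The editor runs a reversible Markov chain that makes few edits and has a large spectral gap. To handle models with memory, we build it on sequences of independent words.

A *word source* is a finite set $\Omega$ of nonempty strings with a fully supported distribution $\mu$. Put $m=\mathbb E_{v\sim\mu}(2|v|-1)^2$, so that $m=1$ when words are single tokens. For $x,x'\in\Omega^B$, $\mathrm{ED}(x,x')$ denotes the edit distance between the concatenations.

A *generator* on $\Omega^B$ is given by symmetric weights $\omega(x,x')\ge0$. It is the self-adjoint operator $H$ on $L^2(\mu^B)$ with
$$\langle f,Hf\rangle=\tfrac12\sum_{x,x'}\omega(x,x')\,(f(x)-f(x'))^2 .$$
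Its chain jumps from $x$ to $x'$ at rate $\omega(x,x')/\mu^B(x)$, and has transition operator $e^{-\theta H}$ at time $\theta$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $H$ on mean-zero functions, and define
$$\mathrm{gap}(H)=\nu_1,\qquad \Phi(H)=\sum_je^{-\nu_j},\qquad \mathrm{cost}(H)=\frac1B\sum_{x,x'}\omega(x,x')\,\mathrm{ED}(x,x').$$

**Proposition 1** (Logarithmic gap at constant cost). *For each $\kappa\in(0,\frac12]$ there are $i_0$ and $C_\kappa\ge1$ such that the following holds. For every word source and every $B=4^{i^2}$ with $i\ge i_0$, some generator $H$ on $\Omega^B$ has*
$$\mathrm{gap}(H)\ge(1-\kappa)\ln B,\qquad \mathrm{cost}(H)\le m\big((1+\kappa)\ln V+C_\kappa\big).$$

Independent substitutions give only a constant gap at constant cost. We obtain the extra logarithm from three moves. The first makes the trace $\Phi$ small on a single word.

**Lemma 1** (Resampling). *For $\beta\ge\ln(2V)$, there is a generator on $\Omega$ with cost at most $\beta m$ and $\Phi\le2Ve^{-\beta}$.*

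Running a chain on $M$ blocks side by side multiplies $\Phi$ by about $M$. Short rotations of the blocks recover most of this factor.

**Lemma 2** (Rotation). *Let $H$ be a generator on $\Omega^B$ with $\Phi(H)\le1/M$, and let $s$ be an integer with $1\le s<M/2$. There is a generator $H'$ on $\Omega^{MB}$ with*
$$\Phi(H')\le\frac{3M}{s}\,\Phi(H),\qquad \mathrm{cost}(H')\le \mathrm{cost}(H)+\frac{2ms\ln M}{M}.$$

When $\Phi$ is small, the chain has few slow eigenfunctions. The third move randomizes all of them at once.

**Lemma 3** (Scrubbing). *Let $H$ be a generator on $\Omega^B$ with $\Phi(H)\le1$, and let $D\ge1$. There is a generator $H^\sharp$ on $\Omega^B$ with*
$$\mathrm{gap}(H^\sharp)\ge\ln D,\qquad \mathrm{cost}(H^\sharp)\le\mathrm{cost}(H)+6m\,(D/B)^{1/4}\ln D.$$

We alternate the last two moves over increasing scales, so that the added costs form a convergent series. All proofs are deferred to Appendix A.1.

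## 5 The Red-Green-Subsequence Watermark

### 5.1 Algorithm

Given $\delta,n,T$ and the constants of Assumption 1, set
$$\ell=b\lceil\delta^{-1/2}\rceil,\qquad L=\ell^3,\qquad w=rL,$$
where $r$ is the least positive integer such that
$$\big(30L^2e^{-h\ell}\big)^r\le\frac1{10^5n^4T}.\tag{1}$$
Such an $r$ exists when $\delta$ is small enough.

A *pattern* in a text is a choice of $r+1$ disjoint blocks of $\ell$ consecutive tokens, with starting positions $t_0<\dots<t_r\le t_0+w$. Its *feature* is the concatenation of these blocks. Let $u(y)$ be the vector that counts the patterns of $y$ with each feature, and let $N(z)$ be the set of features occurring in $z$.

The key assigns an independent standard Gaussian $\xi_f$ to every feature $f$. This idealizes a keyed hash, as in the analysis of RGS. A text $y$ is *green* if $\langle u(y),\xi\rangle>0$.

> **Algorithm 1: Red-Green-Subsequence**
>
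> *Generation.*
> 1. Draw $Y\sim p$. If $Y$ is green, return it.
> 2. Otherwise, return $Y$ with probability $e^{-\varepsilon}$, and a fresh sample from $p$ with the remaining probability.
>
> *Detection on a corpus $z_1,\dots,z_n$.*
> 1. Compute $U=\bigcup_iN(z_i)$ and $S=\sum_{f\in U}\xi_f$.
> 2. Report a watermark if $S>2\sqrt{|U|}$.

Generation is the RGS rejection sampler with two candidates and a new coloring. A text has at most $2T(eL)^r=T(nT)^{o(1)}$ patterns as $\delta\to0$, so colors can be computed by enumeration.

**Fact 1** (Privacy). *Algorithm 1 is $\varepsilon$-locally DP for every base model and every coloring.*

*Proof.* Let $A(y)\in\{e^{-\varepsilon},1\}$ be the probability of keeping the first candidate. Then $q_k(y)/p(y)=A(y)+1-\mathbb E_pA$, which lies between $e^{-\varepsilon}$ and $2-e^{-\varepsilon}\le e^\varepsilon$. ∎

**Theorem 2** (Robust detection). *For all $\kappa>0$, $b$ and $h$ there are $\delta_0>0$ and $T_0$ with the following property. Let $T\ge T_0$, $1/\ln T\le\delta\le\delta_0$, $\varepsilon\le1$ and $\ln n\le T^{1/3}$. Each watermarked text may have its own $\delta$-editor and its own base distribution satisfying Assumption 1.*

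1. *If $\lambda=0$, Algorithm 1 reports a watermark with probability at most $0.03$.*
2. *If $n\lambda^2\varepsilon^2\ge C\,(n^4T)^{(2+\kappa)\delta/h}$, where $C$ is an absolute constant, it reports a watermark with probability at least $0.9$.*

The proof is in Appendix A.2. The detector uses no model probabilities, prompts or information about the editors. Because each feature is scored once across the corpus, the unwatermarked texts need no entropy or diversity.

### 5.2 The critical edit rate

Suppose all $n$ texts have base distribution $p$. Let $\delta^*$ be the supremum of the rates $\delta$ at which some $\varepsilon$-locally DP watermark and some test distinguish $\lambda=0$ from $\lambda=1$, against every $\delta$-editor, with both error probabilities at most $0.1$.

**Corollary 1** (Critical edit rate). *Fix a finite-context model, with $a$ as in Theorem 1 and $h$ as in Assumption 1. Let $T\to\infty$ with $\varepsilon\le1$, $n\varepsilon^2\to\infty$ and $n=T^{o(1)}$. Then*
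$$\Big(\frac h2-o(1)\Big)\frac{\ln(n\varepsilon^2)}{\ln T}\ \le\ \delta^*\ \le\ \Big(\frac1a+o(1)\Big)\frac{\ln(n\varepsilon^2)}{\ln T}.$$
*For the uniform model, both constants can be taken to be $(1+o(1))\frac12\ln V$ as $V\to\infty$.*

*Proof.* A successful test needs total variation at least $0.8$ between the two joint laws of key and corpus. Under the editor of Theorem 1, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound its square by $\frac92n(e^\varepsilon-1)^2T^{-a\delta}\le18n\varepsilon^2T^{-a\delta}$. Hence $T^{a\delta}\le29n\varepsilon^2$.

Conversely, for fixed $\kappa$ take $\delta=h\ln(n\varepsilon^2/C)/((2+\kappa)\ln(n^4T))$. This eventually lies in $[1/\ln T,\delta_0]$, so Theorem 2 applies. Now let $\kappa\to0$. For the uniform model, use $h=\ln V$ and $1/a=(\ln V+C_\kappa)/(2-\kappa)$. ∎

## 6 Estimation

The lower bound carries over to the mean squared error (MSE) of prevalence estimation.

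**Proposition 2** (MSE lower bound). *In the setting of Theorem 1, let all texts have base distribution $p$ and use the editor $\mathcal E$. Every $\varepsilon$-locally DP watermark and every estimator satisfy*
$$\max_W\ \mathbb E(\hat\lambda-\lambda)^2\ge\frac1{100}\min\Big\{1,\ \frac{T^{a\delta}}{n(e^\varepsilon-1)^2}\Big\}.$$

The statistic of Algorithm 1 is not calibrated for estimation, because a lightly edited text contributes more than a heavily edited one. A change of features makes the contributions nearly equal.

Fix a bias tolerance $\alpha\in[2\delta,1)$. Let $w$ now be the least multiple of $b$ that is at least $6\ln(nT)/h$. Let $u(y)$ count the substrings of $y$ of length $w$. Let $N(z)$ consist of all strings of length $w$ within $\lfloor2\delta w/\alpha\rfloor$ edits of some substring of $z$. Generate texts and compute $S$ as in Algorithm 1, and put
$$\hat\lambda=\mathrm{proj}_{[0,1]}\Big(\frac{S}{n\,c_\varepsilon\sqrt{T-w+1}}\Big),\qquad c_\varepsilon=\frac{1-e^{-\varepsilon}}{\sqrt{2\pi}}.$$

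**Proposition 3** (Robust prevalence estimation). *Let $\gamma=\frac{2\delta}{\alpha}\ln\frac{9V\alpha}{\delta}$. Suppose that $\gamma\le h/2$, $w\le T/2$ and $\varepsilon\le1$. For all base distributions satisfying Assumption 1 and all $\delta$-editors,*
$$\mathbb E(\hat\lambda-\lambda)^2\le\alpha^2+\frac{136\,e^{hb/2}\,(nT)^{6\gamma/h}}{n\varepsilon^2}.$$

Both proofs are in Appendix A.3. For a fixed finite-context model, a fixed $\varepsilon$ and a fixed small target error, the corpus size needed for estimation therefore lies between $T^{\Omega(\delta)}$ and $T^{O(\delta\log(1/\delta))}$.

## 7 Discussion

Privacy and edit robustness can coexist, at a price in corpus size that is polynomial in the text length. No choice of hash or code avoids this price. The exponent is proportional to the edit rate, so the price is small for lightly edited text.

The results are asymptotic, and we have not optimized the constants or run experiments. The editor of Theorem 1 is not computationally efficient, so the theorem leaves open robustness against efficient editors. The theorem also assumes that the context length is fixed as $T$ grows. This rules out a better guarantee for any general-purpose watermark, but a scheme tailored to one long-context model might do better. Finally, we do not know the exact exponent for a fixed vocabulary, or whether estimation needs the extra factor $\log(1/\delta)$.

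## References

- A. Andoni and R. Krauthgamer (2010). The computational hardness of estimating edit distance. *SIAM J. Comput.* 39(6).
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- M. Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC.*
- M. Christ and S. Gunn (2024). Pseudorandom error-correcting codes. *CRYPTO.*
- P. Fernandez et al. (2023). Three bricks to consolidate watermarks for large language models. *WIFS.*
- D. Francati et al. (2025). The coding limits of robust watermarking for generative models. Preprint.
- N. Golowich and A. Moitra (2024). Edit distance robust watermarks via indexing pseudorandom codes. *NeurIPS.*
- E. L. Han and T. Hashimoto (2026). Reconciling privacy with provenance for language model watermarks. arXiv:2611.06100.
- A. Hou et al. (2024). SemStamp: A semantic watermark with paraphrastic robustness for text generation. *NAACL.*
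- S. Khot and A. Naor (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334.
- J. Kirchenbauer et al. (2023). A watermark for large language models. *ICML.*
- R. Krauthgamer and Y. Rabani (2009). Improved lower bounds for embeddings into $L_1$. *SIAM J. Comput.* 38(6).
- R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang (2024). Robust distortion-free watermarks for language models. *TMLR.*
- X. Li et al. (2025). Optimal estimation of watermark proportions in hybrid AI-human texts. arXiv:2506.22343.
- H. Lodhi et al. (2002). Text classification using string kernels. *JMLR* 2.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32(3).
- OpenAI (2026). Edit distance in $\ell_1$: Matching bounds up to constants in the exponent. Preprint, github.com/openai/math.
- K. Ye (2026). Prevalence bounds for edited watermarked text: Power envelopes and calibration sensitivity. arXiv:2611.17035.
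- H. Zhang et al. (2024). Watermarks in the sand: Impossibility of strong watermarking for language models. *ICML.*
- X. Zhao, P. Ananth, L. Li and Y.-X. Wang (2024). Provable robust watermarking for AI-generated text. *ICLR.*

## Appendix A: Proofs

### A.1 Editor proofs

We use four elementary properties of generators.

- **(G1)** Nonnegative combinations of generators are generators, and cost is linear. By the min–max principle, $\Phi(H+H')\le e^{-\mathrm{gap}(H')}\Phi(H)$.
- **(G2)** Let $X$ and $X'$ both have law $\mu^B$. Symmetrizing their joint law gives a generator with quadratic form $\frac12\mathbb E(f(X)-f(X'))^2$ and cost $\mathbb E\,\mathrm{ED}(X,X')/B$.
- **(G3)** Running $H$ independently on $M$ consecutive blocks gives a generator $H^{\oplus M}$. Its cost is at most $\mathrm{cost}(H)$, and $1+\Phi(H^{\oplus M})=(1+\Phi(H))^M$.
- **(G4)** In time $\theta$, the stationary chain makes $\theta\,\omega(x,x')$ jumps from $x$ to $x'\ne x$ in expectation. Its endpoints are therefore at expected edit distance at most $\theta B\,\mathrm{cost}(H)$.

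We also use Marton's inequality (Marton, 1986; Boucheron et al., 2013, Chapter 8). It states that every distribution $Q$ on $\Omega^B$ has a coupling with $\mu^B$ in which the expected number of differing coordinates is at most $\sqrt{B\,\mathrm{KL}(Q\|\mu^B)/2}$.

#### A.1.1 Proof of Lemma 1

Take $\omega(v,v')=\beta\mu(v)\mu(v')(|v|+|v'|-1)$. Since $\mathrm{ED}(v,v')\le|v|+|v'|-1$, the cost is at most $\beta\,\mathbb E(|v|+|v'|-1)^2\le\beta m$, where $v,v'$ are independent. For mean-zero $f$,
$$\langle f,Hf\rangle=\beta\,\mathbb E\big[(|v|-\tfrac12)(f(v)^2+\|f\|_2^2)\big]\ge\beta\,\mathbb E\big[|v|f(v)^2\big].$$
By the min–max principle, $\nu_j$ is at least the $j$th smallest of the numbers $\beta|v|$, $v\in\Omega$. Hence
$$\Phi\le\sum_{v\in\Omega}e^{-\beta|v|}\le\sum_{l\ge1}(Ve^{-\beta})^l\le2Ve^{-\beta}.\qquad∎$$

#### A.1.2 Proof of Lemma 2

Let $R$ rotate the $M$ blocks cyclically. Let $A$ be the average of $R^j$ over $j\in\{\pm1,\dots,\pm s\}$, and set
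$$H'=H^{\oplus M}+(\ln M)(I-A).$$
A rotation by at most $s$ blocks can be performed by deleting those blocks and reinserting them, which takes at most $2sBm$ edits in expectation. Properties (G1)–(G3) give the cost bound.

The two summands of $H'$ commute. Writing $P=e^{-H}$, we get
$$e^{-H'}=P^{\otimes M}\sum_{j\in\mathbb Z_M}\pi(j)R^j,$$
where $\pi$ is the law of a sum of $\mathrm{Poisson}(\ln M)$ independent steps, each uniform on $\{\pm1,\dots,\pm s\}$. There is no step with probability $1/M$. Otherwise the last step is uniform on $2s$ distinct residues. Thus $\pi(0)\le\frac1M+\frac1{2s}\le\frac1s$.

The rotation $R^j$ has $g=\gcd(j,M)$ cycles of length $M/g$, so
$$\mathrm{tr}(P^{\otimes M}R^j)=(\mathrm{tr}\,P^{M/g})^g.$$
Write $\Phi=\Phi(H)$, and recall that $M\Phi\le1$. For $j=0$ this trace is $(1+\Phi)^M\le1+2M\Phi$. For $j\ne0$ we have $M/g\ge2$, so $\mathrm{tr}\,P^{M/g}\le1+\Phi^2$, and the trace is at most $(1+\Phi^2)^{M/2}\le1+M\Phi^2\le1+\Phi$. Therefore
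$$\Phi(H')=\mathrm{tr}\,e^{-H'}-1\le\frac{2M\Phi}s+\Phi\le\frac{3M\Phi}s.\qquad∎$$

#### A.1.3 Proof of Lemma 3

Let $\varphi_1,\dots,\varphi_d$ be orthonormal mean-zero eigenfunctions for all the eigenvalues $\nu_j<\ln D$. Let $\Pi$ project onto their span. Since $\Phi(H)\le1$, we have $d\le D$.

Draw $X\sim\mu^B$, and put $G_j=\varphi_j(X)+g_j$ with independent standard Gaussians $g_j$. The vector $G$ has mean zero and covariance $2I$. Gaussians maximize entropy for a given covariance, so the mutual information satisfies $I(X;G)\le\frac d2\ln2\le\frac D2$.

Conditionally on $G$, use Marton's inequality to couple $X$ with some $X'\sim\mu^B$. Then $X'$ is independent of $G$. By Jensen's inequality, the expected number of differing coordinates is at most $\sqrt{B\,I(X;G)/2}\le\sqrt{BD}/2$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{ED}(X,X')\le\mathbb E\sum_{t}(|X_t|+|X'_t|)\mathbf 1\{X_t\ne X'_t\}\le\sqrt{4Bm}\,\Big(\frac{\sqrt{BD}}2\Big)^{1/2}=\sqrt{2m}\,B\Big(\frac DB\Big)^{1/4}.$$

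The random variables $G_j/\sqrt2$ are orthonormal. Independence of $G$ and $X'$ gives $\mathbb E[G_j(f(X)-f(X'))]=\langle\varphi_j,f\rangle$. Bessel's inequality now yields
$$\mathbb E(f(X)-f(X'))^2\ge\tfrac12\|\Pi f\|_2^2 .$$
So the generator $J$ that (G2) assigns to $(X,X')$ satisfies $J\succeq\Pi/4$.

Set $H^\sharp=H+4(\ln D)J$. Then $H^\sharp\succeq H+(\ln D)\Pi$, and all eigenvalues of the right side on mean-zero functions are at least $\ln D$. The cost bound follows from $4\sqrt{2m}\le6m$. ∎

#### A.1.4 Proof of Proposition 1

Put
$$B_i=4^{i^2},\qquad M_i=\frac{B_{i+1}}{B_i}=4^{2i+1},\qquad \gamma_i=\frac{\log_2(48i^3)}{(i+1)^2}.$$
Since $\sum_i\gamma_i<\infty$, we can choose $i_0\ge2$ such that $\prod_{i\ge i_0}(1+\gamma_i)\le1+\kappa$ and $6B^{-\kappa/4}\ln B\le1$ for all $B\ge B_{i_0}$. We always apply Lemma 3 with $D=B^{1-\kappa}$. It then gives gap at least $(1-\kappa)\ln B\ge\frac12\ln B$, and adds at most $m$ to the cost.

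We construct generators $H_i$ on $\Omega^{B_i}$ with $\Phi(H_i)\le1/M_i$. For $i=i_0$, apply Lemma 1 and (G3) with $\beta=\ln V+C'$. Here $C'$ depends only on $\kappa$, and is large enough that $(1+2e^{-C'})^{B_{i_0}}\le1+1/M_{i_0}$.

Given $H_i$, apply Lemma 2 with $M=M_i$ and $s=\lceil M_i/i^3\rceil$. This choice has $s<M_i/2$ and $s\le2M_i/i^3$. We obtain $H'$ on $\Omega^{B_{i+1}}$ with $\Phi(H')\le3i^3/M_i\le1$. Set
$$H_{i+1}=H'+\gamma_i(H')^\sharp .$$
By (G1),
$$\Phi(H_{i+1})\le\frac{3i^3}{M_i}\,B_{i+1}^{-\gamma_i/2}=\frac1{16M_i}=\frac1{M_{i+1}},$$
which continues the induction. The costs satisfy
$$\mathrm{cost}(H_{i+1})\le(1+\gamma_i)\Big(\mathrm{cost}(H_i)+\frac{4m\ln M_i}{i^3}\Big)+\gamma_im .$$
Both $\sum_i\gamma_i$ and $\sum_i(\ln M_i)/i^3$ converge. Hence $\mathrm{cost}(H_i)\le(1+\kappa)m(\ln V+C'+O(1))$ for all $i$. The generator $H_i^\sharp$ has the required gap and cost. ∎

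#### A.1.5 Proof of Theorem 1

Our exponent will satisfy $a\le2$. If $\delta\le1/\ln T$, then $9T^{-a\delta}\ge1$ and the identity editor suffices. So assume $\delta>1/\ln T$, and fix $\kappa\in(0,\frac14]$.

*Step 1: independent words.* For a memoryless model, let $X_1,\dots,X_T$ be the tokens, let $X_0$ be empty, and put $\Delta=\delta T$.

Otherwise, fix one context of $c$ tokens, generate indefinitely, and cut the output each time this context is reached. By the strong Markov property, the resulting words $X_0,X_1,\dots$ are independent, and $X_1,X_2,\dots$ are identically distributed. All token probabilities are positive, so the word lengths have exponential tails. Truncate each word to at most $T$ tokens. This gives a finite word source, with $m$ at most a constant $\bar m$ that does not depend on $T$. Put $\Delta=\delta T/2$.

In both cases, the first $T$ tokens of the concatenation of $X=(X_0,\dots,X_T)$ form a text $Y\sim p$. In the memoryless case we take $\bar m=1$.

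*Step 2: running the chain.* Let $B$ be the largest number $4^{i^2}$ that is at most $T^{1-\kappa}$. For large $T$ we have $\ln B\ge(1-2\kappa)\ln T$. Take $H$ from Proposition 1, and set
$$\theta=\frac{(1-\kappa)\Delta}{T\,\bar m\,((1+\kappa)\ln V+C_\kappa)},\qquad a=\frac{2(1-\kappa)(1-2\kappa)\,\theta}{\delta}.$$
Then $a\le2$, and $a$ does not depend on $T$ or $\delta$. For a memoryless model it is at least the value in the theorem, after renaming $\kappa$.

Split $X_1,\dots,X_T$ into $\lfloor T/B\rfloor$ groups of $B$ words and a remainder. Run the chain for time $\theta$ on each group independently. Resample $X_0$ and the remainder independently. Call the result $X'$, and let $Y'$ be its first $T$ tokens.

The pair $(X,X')$ is exchangeable. Its transition operator is a tensor product, so its norm on mean-zero functions is at most $e^{-\theta\,\mathrm{gap}(H)}\le T^{-a\delta/2}$. Thus, for mean-zero $f$ and any $\varphi$,
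$$|\mathbb Ef(Y)\varphi(Y')|\le T^{-a\delta/2}\|f\|_2\|\varphi\|_2.\tag{2}$$

*Step 3: the number of edits.* The distance $\mathrm{ED}(X,X')$ is at most a sum of $\lfloor T/B\rfloor+1$ independent terms, one for each group and one for the resampled words. By (G4), this sum has mean at most $(1-\kappa)\Delta+O(B)\le(1-\kappa/2)\Delta$.

With probability $1-o(T^{-2})$, every word of $X$ and $X'$ has length at most $\ln^2T$. Each term is then at most $2B\ln^2T$. Hoeffding's inequality, applied to the terms truncated at this level, gives
$$\Pr[\mathrm{ED}(X,X')>\Delta]\le o(T^{-2})+\exp\Big(-\Omega\Big(\frac{\kappa^2\Delta^2}{TB\ln^4T}\Big)\Big)\le T^{-2}$$
for large $T$, since $\Delta\ge T/(2\ln T)$ and $B\le T^{1-\kappa}$.

If two strings are at distance $e$, an optimal alignment matches the length-$T$ prefix of one to a prefix of the other whose length is within $e$ of $T$. Hence $\mathrm{ED}(Y,Y')\le2\,\mathrm{ED}(X,X')$. In the memoryless case the two distances are equal. In both cases, the event $F=\{\mathrm{ED}(Y,Y')>\delta T\}$ has probability at most $T^{-2}$.

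*Step 4: the editor.* Let $Z=Y$ on $F$ and $Z=Y'$ otherwise. Let $\mathcal E$ be the conditional law of $Z$ given $Y$, which is a $\delta$-editor. The event $F$ is symmetric in $(Y,Y')$, so $(Y,Z)$ is exchangeable and $\mathcal Ep=p$. By (2) and Cauchy–Schwarz on $F$, every mean-zero $f$ satisfies
$$|\mathbb Ef(Y)\varphi(Z)|\le\big(T^{-a\delta/2}+2T^{-1}\big)\|f\|_\infty\|\varphi\|_2\le3T^{-a\delta/2}\|f\|_\infty\|\varphi\|_2 .$$
Take $f=q_k/p-1$, which has mean zero and $\|f\|_\infty\le e^\varepsilon-1$. By Bayes' rule,
$$\frac{\mathcal Eq_k(z)}{p(z)}-1=\mathbb E[f(Y)\mid Z=z].$$
Choosing this function as $\varphi$ gives $\|\varphi\|_2\le3(e^\varepsilon-1)T^{-a\delta/2}$, which is the claim. ∎

### A.2 Watermark proofs

#### A.2.1 Decoupling the texts

All texts share one key, so we first remove the dependence this creates. The argument applies to any count vectors $u(\cdot)$ and feature sets $N(\cdot)$.

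Sample in advance both candidates for each watermarked text, an edited version of each candidate, and all unwatermarked texts. We call these the *presampled texts*. They are independent of the key.

For a watermarked index $i$, let $Y_i$ be the first candidate, $Z_i$ its edited version, and $u_i=u(Y_i)$. Let $O_i$ be the union of the following sets:

- the supports of the $u_j$ with $j\ne i$;
- the sets $N(z)$, where $z$ ranges over the unwatermarked texts and all edited candidates other than $Z_i$.

Then $O_i$ is independent of $Y_i$. Let $u_i'$ be $u_i$ with the coordinates in $O_i$ set to zero.

**Lemma 4** (Decoupling). *Condition on the presampled texts. Except with probability $\frac12\sum_i\|u_i-u_i'\|/\|u_i\|$, the experiment agrees with a modified one that has the following properties. The indicators $A_i$ of keeping the first candidate are independent $\mathrm{Bernoulli}(\frac{1+e^{-\varepsilon}}2)$ variables. Given these indicators, $S$ has variance at most $|U|$ and mean*
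$$\sqrt{\tfrac2\pi}\,\tanh(\varepsilon/2)\sum_{i:W_i=1}A_i\,\frac{\langle u_i',\mathbf 1_{N(Z_i)}\rangle}{\|u_i'\|},$$
*where terms with $u_i'=0$ are read as zero.*

*Proof.* In the modified experiment, color $Y_i$ by the sign of $G_i=\langle u_i',\xi\rangle/\|u_i'\|$. If $u_i'=0$, use a fresh Gaussian. Let $\psi\le\pi/2$ be the angle with $\sin\psi=\|u_i-u_i'\|/\|u_i\|$. The color of $Y_i$ changes with probability $\psi/\pi\le\frac12\sin\psi$, which gives the coupling.

The $u_i'$ have disjoint supports, so the $G_i$ are independent standard Gaussians. This gives the law of the $A_i$. Given the $A_i$, the set $U$ is fixed, and $\langle u_i',\mathbf 1_U\rangle=A_i\langle u_i',\mathbf 1_{N(Z_i)}\rangle$ by the definition of $O_i$.

Given $A_i=1$, the variable $G_i$ has density $1+\tanh(\varepsilon/2)\,\mathrm{sign}(g)$ relative to the standard Gaussian. Its mean is $\sqrt{2/\pi}\tanh(\varepsilon/2)$ and its second moment is $1$. The $G_i$ stay independent under this conditioning, and the component of $\xi$ orthogonal to all the $u_i'$ stays an independent standard Gaussian. Expanding $S=\langle\mathbf 1_U,\xi\rangle$ in these components proves the lemma. ∎

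#### A.2.2 Counting patterns

In this subsection and the next, $o(1)$ tends to zero with $\delta$, for fixed $b$ and $h$. Note that $\ell\to\infty$, $\delta\ell\to0$ and $\ell^2\ge1/\delta$. By (1),
$$r\le1+(1+o(1))\frac{\ln(10^5n^4T)}{h\ell}.\tag{3}$$
The hypotheses of Theorem 2 therefore give $w+\ell\le\delta T$ for large $T$.

Put $K=Tw^r/r!$, so that $K\le T(eL)^r$. A text of length at most $2T$ has at most $2K$ patterns. Let $K_0\le K$ be the number of patterns in a text of length $T$.

**Lemma 5** (Survival). *If $\mathrm{ED}(y,z)\le\delta T$, then $\langle u(y),\mathbf 1_{N(z)}\rangle\ge\rho K/2$, where $\rho=e^{-(1+o(1))\delta\ell r}$ does not depend on $y$ or $z$.*

*Proof.* Write an optimal alignment as a sequence of columns, each of which is a match or an edit. Call a column *good* if it begins a run of $\ell$ matches, and *bad* otherwise. Append $w$ bad columns at the end.

Let $\beta=\delta(\ell+1)$. There are at most $\delta\ell T+\ell+w\le\beta T$ bad columns, and at least $(1-\beta)T\ge T/2$ good ones.

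For a good column $c$, let $g_c$ count the good columns among the next $w$. Each bad column lies in at most $w$ of these ranges. So the average of $g_c$ over good columns is at least $w(1-\frac\beta{1-\beta})$.

Choose $r$ of these $g_c$ columns in turn, each at distance at least $\ell$ from $c$ and from the earlier choices. At most $2\ell r\le2\delta w$ columns are excluded at each step. This gives at least $(g_c-2\delta w)_+^r/r!$ sets. Summing over $c$ and using convexity, we obtain at least
$$\frac T2\cdot\frac{w^r}{r!}\Big(1-\frac\beta{1-\beta}-2\delta\Big)^r$$
choices of $r+1$ columns. Each gives a different pattern of $y$, together with a pattern of $z$ that has the same feature. Finally, $\frac{\beta}{1-\beta}+2\delta=(1+o(1))\delta\ell$. ∎

**Lemma 6** (Collisions). *Let $Y$ satisfy Assumption 1, and let $O$ be a fixed set of at most $5nK$ features. With $\zeta=\sqrt{32Le^{-h\ell}}=o(\delta\ell)$,*
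$$\mathbb E\|u(Y)\|^2\le2Ke^{\zeta r},\qquad \mathbb E\sum_{f\in O}u(Y)_f^2\le\frac{6K_0}{10^5n^3}.$$

*Proof.* Write $x=e^{-h\ell}$. A fixed pattern has a fixed feature with probability at most $x^{r+1}$.

Suppose patterns $t$ and $t'$ differ in exactly $j$ of their $r+1$ starting positions. We claim that their features agree with probability at most $x^j$. Indeed, at each index $l$ where they differ, agreement forces the block starting at $\max(t_l,t_l')$ to be a periodic continuation of the tokens before it. These $j$ blocks are disjoint, so Assumption 1 applies to each in turn.

Fix $t$. If $j\le r$, the two patterns share a starting position. All starting positions of $t'$ then lie in an interval of at most $4w$ integers determined by $t$. So there are at most $\binom{r+1}j\binom{4w}j\le(8rw)^j/(j!)^2$ such $t'$. Since $\|u(Y)\|^2$ counts ordered pairs of patterns with equal features,
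$$\mathbb E\|u(Y)\|^2\le K_0\Big(\sum_{j\ge0}\frac{(8rwx)^j}{(j!)^2}+Kx^{r+1}\Big)\le K\big(e^{2\sqrt{8rwx}}+1\big)\le2Ke^{\zeta r}.$$
Here $Kx^{r+1}\le1$ by (1).

For the second bound, at most $\binom{4w}{r+1}\le(4eL)^{r+1}$ patterns $t'$ have $j\le r$. For each of these, we use only that the feature of $t$ lies in $O$. The expectation is therefore at most
$$K_0\big((4eL)^{r+1}|O|+K\big)x^{r+1}\le K_0\cdot6nT\,(30L^2x)^r,$$
where we used $4eLx\le1$. Now apply (1). ∎

#### A.2.3 Proof of Theorem 2

If $\lambda=0$, then $U$ is independent of the key. Given $U$, the statistic $S$ is Gaussian with mean $0$ and variance $|U|$. This proves part 1.

For part 2, Lemmas 5 and 6 and the bound (3) give, for small enough $\delta_0$,
$$\rho^2e^{-\zeta r}\ge\tfrac12(n^4T)^{-(2+\kappa)\delta/h}\ge\frac{C}{2n\lambda^2\varepsilon^2}.\tag{4}$$
In particular $\rho\ge1/n$. The hypothesis also gives $\lambda n\ge C$.

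Each $O_i$ has at most $nK+2n\cdot2K=5nK$ elements. By Lemma 6, Markov's inequality and a union bound, with probability at least $0.99$ every watermarked index satisfies
$$\|u_i-u_i'\|^2\le\frac{K_0}{100n^2}.$$
Assume this event. Since $\|u_i\|^2\ge K_0$, the coupling of Lemma 4 fails with probability at most $0.05$. The vector $u_i-u_i'$ has nonnegative integer entries, so their sum is at most its squared norm. Lemma 5 then gives
$$\langle u_i',\mathbf 1_{N(Z_i)}\rangle\ge\frac{\rho K}2-\frac K{100n^2}\ge\frac{\rho K}4.$$

In the modified experiment, call a watermarked index *useful* if $A_i=1$ and $\|u_i\|^2\le4Ke^{\zeta r}$. Unconditionally, these events are independent, and each has probability at least $1/4$ by Lemma 6. By Chebyshev's inequality, at least $\lambda n/8$ indices are useful, except with probability $16/(\lambda n)\le0.01$.

On these events we apply Lemma 4. All terms in its mean are nonnegative, and $|U|\le2nK$. So $S/\sqrt{|U|}$ has conditional variance at most $1$ and conditional mean at least
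$$\sqrt{\tfrac2\pi}\tanh(\varepsilon/2)\cdot\frac{\lambda n}8\cdot\frac{\rho K/4}{2\sqrt K\,e^{\zeta r/2}}\cdot\frac1{\sqrt{2nK}}\ \ge\ c_0\,\varepsilon\lambda\sqrt n\,\rho\,e^{-\zeta r/2},$$
for an absolute constant $c_0>0$. By (4), this is at least $12$ when $C$ is large. Chebyshev's inequality bounds the conditional probability of a miss by $0.01$. The total failure probability is at most $0.08$. ∎

### A.3 Estimation proofs

#### A.3.1 Proof of Proposition 2

Let $\bar\chi=9(e^\varepsilon-1)^2T^{-a\delta}$ and $s^2=\min\{1,1/(n\bar\chi)\}$. Let $P_0$ be the joint law of key and corpus when $W=0$. Let $P_1$ be their law when the $W_i$ are independent $\mathrm{Bernoulli}(s)$ variables.

Given the key, the texts under $P_1$ are independent with law $p+s(\mathcal Eq_k-p)$. By Theorem 1,
$$\chi^2(P_1\|P_0)\le(1+s^2\bar\chi)^n-1\le e-1.$$
Let $R$ be the maximal MSE. Then $|\mathbb E_0\hat\lambda|\le\sqrt R$ and $|\mathbb E_1\hat\lambda-s|\le\sqrt R$. Cauchy–Schwarz gives
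$$|\mathbb E_1\hat\lambda-\mathbb E_0\hat\lambda|\le\sqrt{\chi^2(P_1\|P_0)\,\mathrm{Var}_0\hat\lambda}\le\sqrt{(e-1)R}.$$
Therefore $s\le(2+\sqrt{e-1})\sqrt R$, and so $R\ge s^2/11$. This implies the claim. ∎

#### A.3.2 Proof of Proposition 3

Put $r=\lfloor2\delta w/\alpha\rfloor\le w$ and $T'=T-w+1\ge T/2$.

An element of $N(z)$ is determined by a starting position in $z$ and a left-to-right script of at most $2w$ operations. At most $r$ of the operations are not copies, and each of those has at most $3V$ possibilities. Hence
$$|N(z)|\le3T\sum_{j\le r}\binom{2w}j(3V)^j\le3T\Big(\frac{6eVw}r\Big)^r\le3Te^{\gamma w}.$$
The power is read as $1$ when $r=0$, and the last step uses its monotonicity in $r$. It follows that $|O_i|\le7nTe^{\gamma w}$.

Two given length-$w$ windows of $Y_i$ agree with probability at most $e^{-hw}$, by the argument of Lemma 6. A given window lies in $O_i$ with probability at most $7nTe^{\gamma w}e^{-hw}$. So, except with probability
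$$8n^2T^2e^{-hw/2}\le\frac8{nT},$$
every $u_i$ is a $0$–$1$ vector with $T'$ ones, and $u_i'=u_i$. Condition on presampled texts with this property. The coupling of Lemma 4 is then exact.

Each edit touches at most $w$ windows of $Y_i$. Thus at most $\delta Tw/(r+1)\le\alpha T'$ windows receive more than $r$ edits, and all the other windows belong to $N(Z_i)$. Therefore $\langle u_i,\mathbf 1_{N(Z_i)}\rangle\in[(1-\alpha)T',T']$. Averaging over the $A_i$ in Lemma 4 gives
$$\frac{\mathbb ES}{nc_\varepsilon\sqrt{T'}}\in[(1-\alpha)\lambda,\lambda],\qquad \mathrm{Var}\,S\le3nTe^{\gamma w}+nT.$$

Since $c_\varepsilon\ge\varepsilon/4$ and projection cannot increase the error,
$$\mathbb E(\hat\lambda-\lambda)^2\le\alpha^2+\frac{128\,e^{\gamma w}}{n\varepsilon^2}+\frac8{nT}.$$
Finally, $e^{\gamma w}\le e^{hb/2}(nT)^{6\gamma/h}$ by the choice of $w$. ∎
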